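\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\title{Determinism of Optimal Stationary Control in POMDPs\\
without Ergodicity and beyond Additive Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

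\begin{document}
\maketitle

\begin{abstract}
In a partially observable Markov decision process (POMDP), a memoryless agent needs at most $k$ actions on a sensor state that is compatible with $k$ world states. This is known for discounted rewards and, under an ergodicity assumption, for average rewards. We extend the result in two directions. First, we remove the ergodicity assumption, for average rewards as well as for convex utilities and parity objectives. Second, we treat all shift-invariant submixing payoffs, a general class for which fully observable processes have deterministic optimal policies. For these payoffs we show that $2k-1$ actions suffice in unichain POMDPs, that this number is optimal, and that no bound in terms of $k$ holds without the unichain hypothesis. The proof writes the trajectory of a stationary policy as an interleaving of finitely many trajectories of policies with small support.
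\end{abstract}

\noindent\textbf{Keywords:} POMDP, memoryless stochastic policy, multichain average reward, submixing payoff, coupling, finite state controller

\section{Introduction}

An agent that observes the state of a finite Markov decision process (MDP) has no need for memory or randomization. For the average reward this holds whatever the recurrence structure of the process is \citep[see][]{Puterman}. It also holds for many objectives that are not sums of rewards. \citet{Gimbert} proved it for every payoff that is \emph{shift-invariant}, meaning that it ignores initial segments of the trajectory, and \emph{submixing}, meaning that an interleaving of two trajectories is never better than both. Average rewards, parity conditions, and unboundedness of a counter are examples. Related results for games were obtained by \citet{Kopczynski} and \citet{GimbertKelmendi}.

When the world is seen only through sensors, a memoryless agent may have to randomize. \citet{MGA} showed that some optimal stationary policy lies in a face of the policy polytope of dimension at most $|U|(|A|-1)$, where $A$ is the set of actions and $U$ is the set of ambiguous sensor states. \citet{MR} sharpened this to $k$ actions on each sensor state that can be produced by $k$ world states; see also \citet{MRA} and \citet{MM}. These results are much narrower in scope than their counterparts for MDPs. They concern discounted and average rewards only, and the average reward theorems of \citet{MGA} and \citet{MR} require every policy to have a unique stationary distribution. This requirement fails in a maze where the agent can push against a wall in two different cells. It also fails in every POMDP once the agent is given one bit of memory.

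In this article we determine how much randomization is needed outside of that setting. The table gives the worst case number of actions on a sensor state that is compatible with $k\geq 2$ world states. Every entry is sharp. To our knowledge, only the average reward case of the upper left entry was known.

\begin{center}
\begin{tabular}{l|c|c}
payoff & unichain POMDPs & all POMDPs\\
\hline
average reward, convex utility, parity & $k$ & $k$\\
shift-invariant and submixing & $2k-1$ & no bound in terms of $k$
\end{tabular}
\end{center}

The existing arguments do not give the new entries. The policy improvement cones of \citet{MR} produce a policy with $k$ actions that is at least as good from all start states at once. For average rewards with several recurrent classes, such a policy need not exist. The proof of \citet{Gimbert} cuts the trajectory at the visits to one world state and sorts the pieces by the action taken there. Under partial observability, the action at one world state cannot be changed on its own. For the first row of the table we constrain occupation times on the transient states and one-step advantages on the recurrent states. For the second row we prove a decomposition of Markov chain trajectories that makes no reference to the payoff.

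The article proceeds as follows. Section~\ref{sec:POMDP} fixes the setting and gives two examples of what can go wrong without ergodicity. Section~\ref{sec:constraints} introduces the linear constraints that we impose on policies. Section~\ref{sec:main} proves the two main theorems. Section~\ref{sec:memory} applies the first one to agents with memory, and Section~\ref{sec:conclusion} concludes. The trajectory decomposition is proved in Appendix~\ref{app:shuffle} and the matching lower bounds in Appendix~\ref{app:examples}.

\section{Partially observable processes with general payoffs}
\label{sec:POMDP}

We consider finite sets $W$, $S$, $A$ of world states, sensor states, and actions, together with Markov kernels $\beta\colon W\to\Delta_S$ and $\alpha\colon W\times A\to\Delta_W$. For $T\subseteq S$ let
\[
W_T=\{w\in W\colon \beta(s|w)>0\text{ for some }s\in T\},\qquad k_T=|W_T|.
\]
For $T=\{s\}$ we write $W_s$ and $k_s$. We discard sensor states that never occur, so that $k_s\geq1$. A \emph{policy} always means a stationary policy, that is, a kernel $\pi\colon S\to\Delta_A$. The policies form the polytope $\Delta_{S,A}$, and $\supp\pi=\{(s,a)\colon\pi(a|s)>0\}$.

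We view each $e=(w,s,a,w')$ in $E=W\times S\times A\times W$ as a directed edge from $e^-=w$ to $e^+=w'$. Under $\pi$, the state $w$ is left along $e$ with probability
\[
P^\pi(e)=\beta(s|w)\,\pi(a|s)\,\alpha(w'|w,a).
\]
This defines a random trajectory $e_0e_1\cdots$ with world states $w_t=e_t^-$. Let $G^\pi=\{e\colon P^\pi(e)>0\}$. We call $\pi$ \emph{unichain} if the Markov chain $(w_t)$ has exactly one recurrent class. Transient states and periodicity are allowed. In this case there is a unique stationary distribution $p^\pi$, and we put $x^\pi(e)=p^\pi(e^-)P^\pi(e)$. A POMDP is unichain if all its policies are. This is implied by the standing assumption of \citet{MGA}.

A \emph{payoff} is a bounded Borel function $f\colon E^\NN\to\RR$. We write $V^\pi(w)$ for its expectation under $\pi$ with start state $w$, and $\Rcal_\mu(\pi)=\sum_w\mu(w)V^\pi(w)$ for a start distribution $\mu$. A sequence $z$ is a \emph{shuffle} of $z^1,\ldots,z^m$ if $\NN$ can be partitioned into $m$ infinite sets along which $z$ reads $z^1,\ldots,z^m$.

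\begin{definition}[\citealp{Gimbert}]
A payoff $f$ is \emph{shift-invariant} if $f(ez)=f(z)$ for all $e\in E$ and $z\in E^\NN$. It is \emph{submixing} if $f(z)\leq\max\{f(z^1),f(z^2)\}$ whenever $z$ is a shuffle of $z^1$ and $z^2$.
\end{definition}

By induction, the submixing inequality extends to shuffles of finitely many sequences. The following payoffs are shift-invariant and submixing.
\begin{itemize}
\item The \emph{average reward} $\limsup_t\frac1t\sum_{i<t}R(e_i)$, for a reward signal $R\colon E\to\RR$. Under a stationary policy the limit exists almost surely, so $\Rcal_\mu$ is the usual expected reward per time step.
\item A \emph{convex utility} $\limsup_t\Phi(\frac1t\sum_{i<t}\delta_{e_i})$, with $\Phi\colon\Delta_E\to\RR$ continuous and convex.
\item A \emph{Rabin condition}, given by pairs $(E_i,E_i')$ of subsets of $E$. The payoff is $1$ if, for some $i$, the set $E_i$ is used infinitely often and $E_i'$ finitely often, and it is $0$ otherwise. Parity and B\"uchi conditions are special cases.
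\item The indicator of the event $\sup_t\sum_{i<t}R(e_i)=\infty$.
\end{itemize}
The class is also closed under finite maxima and under non-decreasing transformations of the payoff.

We will use two standard facts about a shift-invariant payoff. By the strong Markov property,
\begin{equation}
\Rcal_\mu(\pi)=\EE^\pi_\mu[V^\pi(w_\tau)]\quad\text{for every almost surely finite stopping time }\tau.
\label{eq:stop}
\end{equation}
In particular, $V^\pi$ is harmonic and hence constant on each recurrent class. Moreover, $V^\pi(w_t)=\EE[f\mid e_0,\ldots,e_{t-1}]$ converges to $f$ almost surely. Thus, for unichain $\pi$, the payoff is almost surely equal to a constant that does not depend on $\mu$. We denote it by $\Rcal(\pi)$.

In this generality the supremum of $\Rcal_\mu$ need not be attained \citep[see, e.g.,][Example~1]{Asadi}. We will therefore show that \emph{every} policy is matched by one of small support. The next two examples show the limits of such a statement.

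\begin{example}
\label{ex:uniform}
Let $k\geq3$. The world states $0,\ldots,k-1$ share a sensor state. Two further states $\oplus,\ominus$ are absorbing and have sensor states of their own. We consider the average reward, with reward $1$ at $\oplus$ and $-1$ elsewhere. The actions are $(i,+)$ and $(i,-)$ for $1\leq i<k$. Action $(i,+)$ sends $i$ to $\oplus$ and $0$ to $\ominus$. Action $(i,-)$ sends $i$ to $\ominus$ and $0$ to $\oplus$. Both leave the remaining states unchanged.

The uniform policy has value $0$ at $0,\ldots,k-1$. Let $q\in\Delta_A$ be at least as good at all of these states. State $i\geq1$ requires $q(i,+)\geq q(i,-)$ and $q(i,+)>0$. State $0$ requires $\sum_iq(i,-)\geq\sum_iq(i,+)$. Hence $q$ uses all $2k-2>k$ actions. In contrast to the discounted case, an improvement with $k$ actions has to depend on the start distribution.
\end{example}

\begin{example}
\label{ex:lex}
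Let $W=\{1,2\}$ with both states absorbing, $|S|=1$, $\mu$ uniform, and $A$ arbitrary. Let $u$ be the uniform distribution on $A$. For an edge $e$ with action $a$, put $\phi(e)=\delta_a-u$ if $e^-=1$ and $\phi(e)=u-\delta_a$ if $e^-=2$. Let $\Lambda\subseteq\RR^A$ be the convex set of lexicographically negative vectors. Define $f(z)=0$ if all limit points of the running averages of $\phi$ along $z$ lie in $\Lambda$, and $f(z)=1$ otherwise.

This function is shift-invariant. It is Borel, since the complement of $\Lambda$ is a countable union of compact sets. It is submixing, since each limit point for a shuffle is a convex combination of limit points for its two parts. A policy $q\in\Delta_A$ earns $1$ from state $1$ if and only if $q-u\notin\Lambda$, and from state $2$ if and only if $u-q\notin\Lambda$. So $\Rcal_\mu(u)=1$ and $\Rcal_\mu(q)=1/2$ for all $q\neq u$. All $|A|$ actions are needed, even to come close to the optimum, although $k_s=2$.
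\end{example}

\section{Policy improvement under linear constraints}
\label{sec:constraints}

We measure the stochasticity of $\pi$ on a set $T\subseteq S$ by
\[
d_T(\pi)=\sum_{s\in T}\big(|\supp\pi(\cdot|s)|-1\big).
\]
This is the dimension of the polytope
\[
F_T(\pi)=\{\pi'\in\Delta_{S,A}\colon\supp\pi'\subseteq\supp\pi,\ \pi'(\cdot|s)=\pi(\cdot|s)\text{ for }s\notin T\}.
\]
The policy $\pi$ lies in the relative interior of $F_T(\pi)$, and the policies on the relative boundary have strictly smaller support. On $F_T(\pi)$, the function $\pi'\mapsto P^{\pi'}(e)$ is affine, and it is constant if $e^-\notin W_T$.

\begin{definition}
A policy $\pi$ is \emph{$\kappa$-sparse} if $d_T(\pi)\leq\kappa(k_T-1)$ for all non-empty $T\subseteq S$.
\end{definition}

A $1$-sparse policy uses at most $k_s$ actions on $s$, and a $2$-sparse policy at most $2k_s-1$. Both are deterministic outside of $U=\{s\colon k_s>1\}$. We will obtain such policies by moving inside $F_T(\pi)$ subject to two kinds of linear constraints.

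\paragraph{The certificate constraint.}
The first kind protects the payoff of a recurrent class, at the price of one constraint per world state.

\begin{definition}
\label{def:cert}
A shift-invariant payoff is \emph{linearly certified} if, for every policy $\pi$ and every recurrent class $C$ of $\pi$, there is an $\ell\colon E\to\RR$ such that the functions $\ell_w(\pi')=\sum_{e\colon e^-=w}P^{\pi'}(e)\ell(e)$ satisfy:
\begin{itemize}
\item $\ell_w(\pi)=0$ for all $w\in C$;
\item if $\supp\pi'\subseteq\supp\pi$ and $\ell_w(\pi')\geq0$ for all $w\in C$, then $V^{\pi'}\geq V^\pi$ on $C$.
\end{itemize}
\end{definition}

Note that $C$ remains closed under $\pi'$, but may split into several recurrent classes.

\begin{proposition}
\label{prop:cert}
Average rewards, convex utilities, and Rabin conditions are linearly certified.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
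An average reward is a convex utility with linear $\Phi$. For a convex utility, let $x$ be the stationary edge distribution of $\pi$ on $C$. It lies in the relative interior of a face of $\Delta_E$, so there is an $r\in\RR^E$ with $\Phi(x')\geq\Phi(x)+\langle r,x'-x\rangle$ for all $x'$ in that face. Since the chain is irreducible on $C$, the Poisson equation
\[
h(w)=\sum_{e\colon e^-=w}P^\pi(e)\big(r(e)-\langle r,x\rangle+h(e^+)\big),\qquad w\in C,
\]
has a solution. Extend $h$ by zero and put $\ell(e)=r(e)-\langle r,x\rangle+h(e^+)-h(e^-)$. Then $\ell_w(\pi)=0$ on $C$. Let $\pi'$ be as in Definition~\ref{def:cert}, and consider any of its recurrent classes inside $C$, with stationary state and edge distributions $p'$ and $x'$. Then $\supp x'\subseteq\supp x$ and
\[
\Phi(x')-\Phi(x)\geq\langle r,x'-x\rangle=\langle\ell,x'\rangle=\sum_wp'(w)\ell_w(\pi')\geq0.
\]
By the ergodic theorem, $V^{\pi'}\geq\Phi(x)=V^\pi$ on $C$.

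For a Rabin condition, take $\ell=0$ if $V^\pi=0$ on $C$. Otherwise, for some $i$, the edges of $G^\pi$ within $C$ include some $e_*\in E_i$ and avoid $E_i'$. Choose an edge $e_w\in G^\pi$ out of each $w\in C$, namely $e_*$ if $w=e_*^-$, and otherwise the first edge of a shortest path to $e_*^-$. For $e^-=w\in C$ put $\ell(e)=\one[e=e_w]-P^\pi(e_w)$. Then $\ell_w(\pi')=P^{\pi'}(e_w)-P^\pi(e_w)$. If these numbers are non-negative, all chosen edges belong to $G^{\pi'}$. Started in $C$, the policy $\pi'$ then almost surely uses $e_*$ infinitely often and never uses $E_i'$.
\end{proof}

\paragraph{The stationarity constraint.}
The second kind does not involve the payoff. For $y\in\RR^E$ let
\[
\partial y(w)=\sum_{e\colon e^+=w}y(e)-\sum_{e\colon e^-=w}y(e).
\]
A \emph{circulation} is a vector $y\geq0$ with $\partial y=0$. Every (integer) circulation is a non-negative (integer) combination of indicator vectors $\one_c$ of simple directed cycles $c$, where loops count as cycles.

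Let $\pi$ be unichain with recurrent class $C$, and suppose that $N=C\cap W_T$ is not empty. With $\tau=\min\{t\geq1\colon w_t\in N\}$, define
\[
y^{\pi'}(e)=\sum_{w\in N}p^\pi(w)\,\EE^{\pi'}_w\big|\{t<\tau\colon e_t=e\}\big|,\qquad\pi'\in F_T(\pi).
\]
At times $0<t<\tau$ the chain is in $C\setminus W_T$, where it moves as under $\pi$. Hence $y^{\pi'}$ is finite and affine in $\pi'$. The usual representation of a stationary distribution by excursions gives $y^\pi=x^\pi$. The vector $\partial y^{\pi'}$ vanishes outside of $N$, and its entries sum to zero. Therefore the polytope
\begin{equation}
Q=\{\pi'\in F_T(\pi)\colon\partial y^{\pi'}=0\}
\label{eq:Q}
\end{equation}
is cut out of $F_T(\pi)$ by at most $k_T-1$ affine equations. It contains $\pi$ in its relative interior. By the Markov property, $y^{\pi'}(e)=m(e^-)P^{\pi'}(e)$ for a non-zero measure $m$ on $W$, and for $\pi'\in Q$ this measure is invariant under $\pi'$. Consequently,
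\begin{equation}
y^{\pi'}\text{ is a positive multiple of }x^{\pi'}\text{ for every unichain }\pi'\in Q.
\label{eq:multiple}
\end{equation}

\section{Determinism of stationary policies}
\label{sec:main}

We begin with arbitrary recurrence structures and then turn to arbitrary submixing payoffs.

\begin{theorem}[Multichain POMDPs]
\label{thm:multi}
Consider any POMDP, with the average reward or any other linearly certified payoff. For every start distribution $\mu$ and every policy $\pi$ there is a $1$-sparse policy $\pi'$ with $\supp\pi'\subseteq\supp\pi$ and $\Rcal_\mu(\pi')\geq\Rcal_\mu(\pi)$. In particular, $|\supp\pi'(\cdot|s)|\leq k_s$ for all $s$.

Moreover, for every deterministic $\beta$ and $|A|\geq\max_sk_s$, there are $\alpha>0$ and an average reward such that every optimal policy uses at least $k_s$ actions on every $s$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
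Apply Lemma~\ref{lem:step} as long as the current policy is not $1$-sparse. The support shrinks each time, so this terminates. The second statement is Example~\ref{ex:k}.
\end{proof}

\begin{lemma}
\label{lem:step}
Let the payoff be linearly certified, let $T\neq\emptyset$, and suppose that $d_T(\pi)\geq k_T$. Then for every $\mu$ there is a $\pi'$ on the relative boundary of $F_T(\pi)$ with $\Rcal_\mu(\pi')\geq\Rcal_\mu(\pi)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $F=F_T(\pi)$. Since $\dim F\geq k_T$, any $k_T-1$ affine equations that hold at $\pi$ also hold on some \emph{chord}, by which we mean a segment with $\pi$ in its interior and both endpoints on the relative boundary of $F$.

Let $Y$ be the set of recurrent states of $\pi$. Let $X$ be the set of transient states that $\pi$ reaches from $\mu$ with positive probability, and let $N=X\cap W_T$. Under any $\pi'\in F$, the chain started from $\mu$ stays in $X\cup Y$. On $X\setminus N$ it moves as under $\pi$, and so it leaves this set almost surely. Hence the law $\nu$ of the first state in $N\cup Y$ is the same for all $\pi'\in F$. Choose a certificate for each recurrent class of $\pi$. This gives affine functions $\ell_w$, $w\in Y$, which vanish at $\pi$. Those with $w\notin W_T$ vanish on all of $F$.

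\emph{Case 1: $N=\emptyset$.} At most $k_T$ of the $\ell_w$ are non-zero on $F$. Take a chord on which all but at most one of them vanish. The remaining one is non-negative at one of the endpoints, say $\pi'$. Then $V^{\pi'}\geq V^\pi$ on $Y$, and \eqref{eq:stop} gives $\Rcal_\mu(\pi')=\sum_{v\in Y}\nu(v)V^{\pi'}(v)\geq\Rcal_\mu(\pi)$.

\emph{Case 2: $N\neq\emptyset$.} The restriction $\nu_N$ of $\nu$ to $N$ is a non-zero row vector, since $N$ is reachable and $Y$ is closed. For $w\in N$, let $H^{\pi'}(w,\cdot)$ be the law of the first state in $N\cup Y$ visited after time $0$, starting from $w$. Only the first step depends on $\pi'$, so $H^{\pi'}$ is affine on $F$. Let $M^{\pi'}$ be its $N\times N$ block, and put
\[
b^{\pi'}(w)=\sum_{v\in Y}H^{\pi'}(w,v)V^\pi(v),\qquad
\rho=\nu_N\sum_{t\geq0}(M^\pi)^t,\qquad
u(\pi')=\rho\,b^{\pi'}.
\]
The series converges because $N$ is transient under $\pi$. We have $\rho(I-M^\pi)=\nu_N$ and, by \eqref{eq:stop},
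\[
\Rcal_\mu(\pi)=\sum_{v\in Y}\nu(v)V^\pi(v)+u(\pi).
\]
Now impose the conditions
\[
\rho(I-M^{\pi'})\in\RR\,\nu_N,\qquad\ell_w(\pi')=0\quad\text{for }w\in Y\cap W_T.
\]
These are $|N|-1+|Y\cap W_T|\leq k_T-1$ affine equations, so they hold on a chord. On this chord $\rho(I-M^{\pi'})=\lambda(\pi')\nu_N$, where $\lambda$ is affine and $\lambda(\pi)=1$. Summing the coordinates gives
\[
\lambda(\pi')\,\nu(N)=\sum_{w\in N}\rho(w)H^{\pi'}(w,Y).
\]
Thus $\lambda\geq0$, and $\lambda(\pi')=0$ implies $u(\pi')=0$.

We claim that some endpoint $\pi'$ has $\lambda(\pi')>0$ and $u(\pi')\geq u(\pi)\lambda(\pi')$. The affine function $u-u(\pi)\lambda$ vanishes at $\pi$, which settles the claim if $\lambda>0$ at both endpoints. If $\lambda=0$ at one endpoint, then this function vanishes there too, and hence on the whole chord. In that case the other endpoint has the required properties.

Fix such a $\pi'$. The vector $\rho'=\rho/\lambda(\pi')\geq0$ solves $\rho'=\nu_N+\rho'M^{\pi'}$. By iteration, $\rho'\geq\sigma:=\nu_N\sum_t(M^{\pi'})^t$. The entries of $\sigma$ are the expected numbers of visits to the states of $N$ under $\pi'$. They are finite, so $\pi'$ reaches $Y$ almost surely. The difference $\eta=\rho'-\sigma\geq0$ satisfies $\eta=\eta M^{\pi'}$. Summing the coordinates gives $\sum_w\eta(w)H^{\pi'}(w,Y)=0$, and so $\eta\,b^{\pi'}=0$. It follows that $\sigma b^{\pi'}=\rho'b^{\pi'}\geq u(\pi)$. Since $V^{\pi'}\geq V^\pi$ on $Y$, Equation~\eqref{eq:stop} yields
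\[
\Rcal_\mu(\pi')\geq\sum_{v\in Y}\nu(v)V^\pi(v)+\sigma b^{\pi'}\geq\Rcal_\mu(\pi).\qedhere
\]
\end{proof}

A general submixing payoff comes with no Bellman equation and no continuity, and the bound $k_s$ can fail for it. The next theorem gives the correct bound. The competing policies in it do not depend on the payoff.

\begin{theorem}[Submixing payoffs]
\label{thm:submixing}
Consider any POMDP and a unichain policy $\pi$. There is a finite set $\Pi$ of $2$-sparse unichain policies such that
\[
\Rcal(\pi)\leq\max_{\pi'\in\Pi}\Rcal(\pi')\quad\text{for every shift-invariant submixing payoff.}
\]
In particular, $|\supp\pi'(\cdot|s)|\leq2k_s-1$ for all $\pi'\in\Pi$ and all $s$.

Moreover, for every deterministic $\beta$ and $|A|\geq2\max_sk_s-1$, there are $\alpha>0$ and a shift-invariant submixing payoff with $\max_\pi\Rcal(\pi)=1$, such that $\Rcal(\pi)=0$ unless $\pi$ uses at least $2k_s-1$ actions on every $s$.
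\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:submixing}]
We use induction on $|\supp\pi|$. If $\pi$ is $2$-sparse, take $\Pi=\{\pi\}$. Otherwise $d_T(\pi)>2(k_T-1)$ for some non-empty $T$. Let $\pi_j$ and $\theta_j$ be given by Lemma~\ref{lem:cover}. Each $\pi_j$ has strictly smaller support than $\pi$.

We apply Proposition~\ref{prop:shuffle} to the circulations $x^\pi$ and $\theta_jx^{\pi_j}$. It gives a coupling in which, almost surely, a tail of a trajectory of $\pi$ is a shuffle of finitely many sequences, each distributed as a trajectory of some $\pi_j$. For a shift-invariant payoff, these trajectories almost surely have payoffs $\Rcal(\pi)$ and $\Rcal(\pi_j)$, respectively. If the payoff is also submixing, then $\Rcal(\pi)\leq\max_j\Rcal(\pi_j)$. We let $\Pi$ be the union of the sets that the induction hypothesis provides for the $\pi_j$.

The second statement is Proposition~\ref{prop:sharp}.
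\end{proof}

\begin{lemma}
\label{lem:cover}
Let $\pi$ be unichain and $T\neq\emptyset$. There are unichain policies $\pi_1,\ldots,\pi_J\in F_T(\pi)$ with $d_T(\pi_j)\leq2(k_T-1)$, and numbers $\theta_j>0$, such that $x^\pi=\sum_j\theta_jx^{\pi_j}$ and every simple cycle in $\supp x^\pi$ is contained in some $\supp x^{\pi_j}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $C$ be the recurrent class of $\pi$ and $N=C\cap W_T$. Let $Q$ be the polytope~\eqref{eq:Q} if $N\neq\emptyset$, and $Q=F_T(\pi)$ otherwise. Let $\Scal$ be the set of unichain $\pi'\in Q$ with $d_T(\pi')\leq2(k_T-1)$.

\emph{Adding actions.} Let $q$ be a vertex of $Q$, and let $D\subseteq\supp\pi$ satisfy $|D\setminus\supp q|\leq k_T-1$. We claim that $q$ lies in a face $Q'$ of $Q$ such that
\begin{equation}
D\subseteq\supp\pi'\quad\text{and}\quad d_T(\pi')\leq2(k_T-1)\quad\text{for all $\pi'$ in the relative interior of $Q'$.}
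\label{eq:face}
\end{equation}
Start with $Q'=\{q\}$, and suppose that a coordinate from $D$ vanishes on $Q'$. It does not vanish at $\pi$, so $Q'$ is a proper face. The faces of dimension $\dim Q'+1$ that contain $Q'$ affinely span $Q$. Hence the coordinate is not identically zero on one of them, and we replace $Q'$ by that face. After at most $k_T-1$ steps, all coordinates from $D$ are positive on the relative interior of $Q'$. For $\pi'$ in this relative interior, the smallest face of $F_T(\pi)$ containing $\pi'$ has dimension $d_T(\pi')$, and the equations of $Q$ cut $Q'$ out of it. Thus $d_T(\pi')\leq\dim Q'+k_T-1\leq2(k_T-1)$, which proves~\eqref{eq:face}.

\emph{Covering a cycle.} Let $c$ be a simple cycle in $\supp x^\pi$. Choose one edge of $G^\pi$ out of each world state: the edge of $c$ for a state on $c$, and otherwise the first edge of a shortest path to $c$. Let $D$ be the set of pairs $(s,a)$ with $s\in T$ that occur in the chosen edges. Such edges start in $W_T$, so $|D|\leq k_T$. Take a vertex $q$ of $Q$ whose support meets $D$, or any vertex if $D=\emptyset$. Then \eqref{eq:face} gives a policy $\pi_c\in Q$ under which all chosen edges have positive probability. Every state leads to $c$ under $\pi_c$. Hence $\pi_c\in\Scal$ and $c\subseteq\supp x^{\pi_c}$.

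If $N=\emptyset$, then $\pi_c$ and $\pi$ have the same edge probabilities on $C$. So $x^{\pi_c}=x^\pi$, and the lemma holds with $J=1$. From now on let $N\neq\emptyset$.

\emph{Decomposing $\pi$.} Fix $v\in N$. For each $w\neq v$ choose the first edge of a shortest path from $w$ to $v$ in $G^\pi$, and define $D$ as before. This time $|D|\leq k_T-1$, and again every policy in $Q$ whose support contains $D$ is unichain. By~\eqref{eq:face}, every vertex of $Q$ lies in the closure of $\Scal$. By Lemma~\ref{lem:convex}, the convex hull of $\Scal$ contains the relative interior of $Q$.

Let $\bar\pi$ be the average of the finitely many $\pi_c$. For small $\varepsilon>0$ we have $\pi=\varepsilon\bar\pi+(1-\varepsilon)\pi''$ with $\pi''$ in the relative interior of $Q$. Thus $\pi$ is a convex combination, with positive weights, of finitely many members of $\Scal$ that include all $\pi_c$. Applying the affine map $\pi'\mapsto y^{\pi'}$ and using~\eqref{eq:multiple} completes the proof.
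\end{proof}

\begin{lemma}
\label{lem:convex}
Let $y$ be a relative interior point of a polytope $P$. There is an $\varepsilon>0$ such that $y$ belongs to every convex subset of $P$ that has a point within distance $\varepsilon$ of each vertex of $P$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
We work in the affine hull of $P$ and may assume $\dim P\geq1$. Let $P$ contain the closed ball of radius $2\varepsilon$ around $y$. A non-empty convex set that misses $y$ lies in a half-space $\{y'\colon\langle u,y'-y\rangle\leq0\}$ with $\|u\|=1$. Some vertex $q$ has $\langle u,q-y\rangle\geq2\varepsilon$, and so its distance from the set is at least $2\varepsilon$.
\end{proof}

\begin{remark}\mbox{}
\begin{itemize}
\item By Theorem~\ref{thm:multi}, restricting to $1$-sparse policies does not change the supremum of $\Rcal_\mu$, and if the supremum is attained then it is attained by such a policy. In a unichain POMDP, Theorem~\ref{thm:submixing} gives the same for $2$-sparse policies.
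\item Theorem~\ref{thm:multi} includes discounted rewards. Rescale $R$ to $[0,1]$ and add two observable absorbing states. At each step let the process jump to the first with probability $(1-\gamma)R(w,a)$, to the second with probability $(1-\gamma)(1-R(w,a))$, and otherwise follow $\alpha$. With reward $1$ in the first new state and $0$ elsewhere, the average reward is $1-\gamma$ times the original discounted reward. Thus the theorem contains the upper bounds of \citet{MGA} and \citet[Theorem~1]{MR}. It also includes reachability, by making the target absorbing.
\item Taking $T=S$ shows that a $\kappa$-sparse policy lies in a face of $\Delta_{S,A}$ of dimension at most $\min\{|U|(|A|-1),\kappa(|W|-1)\}$. Bounding the number of randomizations by a number of linear constraints is a familiar device for constrained MDPs \citep[see][]{Altman}, and slicing the policy polytope into pieces on which the problem is linear is the approach of \citet{MGA}.
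\item Example~\ref{ex:lex} shows that the unichain hypothesis in Theorem~\ref{thm:submixing} cannot be dropped, even if $2k_s-1$ is replaced by any other function of $k_s$.
\end{itemize}
\end{remark}

\section{Application to controllers with finite memory}
\label{sec:memory}

A controller with a finite set $M$ of memory states is a kernel $S\times M\to\Delta_{A\times M}$, together with an initial memory state. As is well known, it is a stationary policy of the POMDP with world states $W\times M$, sensor states $S\times M$, and actions $A\times M$. For $|M|\geq2$ this POMDP is never unichain, since a controller that never changes its memory has at least $|M|$ recurrent classes. Average reward bounds that assume a unique stationary distribution for every policy therefore do not apply to it.

\begin{corollary}
\label{cor:memory}
Consider any POMDP and start distribution, with an average reward, a convex utility, or a Rabin condition. For every controller there is one with the same memory and at least the same expected payoff that uses at most $k_s$ pairs $(a,m')$ on each input $(s,m)$. It can be chosen so that at most $|M|(|S|+|W|-1)$ of its $|M|^2|S||A|$ entries are non-zero.
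\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
Each of these payoffs lifts to a payoff of the same kind on the product POMDP. There, the sensor states in $T\times\{m\}$ are compatible with exactly $k_T$ world states. Apply Theorem~\ref{thm:multi}, and read off the bounds for the sets $\{(s,m)\}$ and $S\times\{m\}$.
\end{proof}

The number of non-zero entries is thus linear in the size of the memory and independent of the number of actions.

\section{Conclusions}
\label{sec:conclusion}

Perceptual aliasing controls the randomization of a memoryless agent well beyond the ergodic and additive setting. For average rewards, convex utilities, and parity objectives, $k$ actions suffice on a sensor state with $k$ possible causes, with no assumption on the dynamics. For shift-invariant submixing payoffs in unichain systems the exact number is $2k-1$. Beyond the first action, $k-1$ actions serve to keep the stationary frequencies in place, and another $k-1$ serve to keep a given cycle available. For such payoffs in general multichain systems there is no bound.

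Being shift-invariant and submixing is sufficient, but not necessary, for the existence of deterministic stationary optimal policies in MDPs. We do not know whether every payoff with the latter property admits a bound in terms of $k$ in unichain POMDPs.

\appendix

\section{The shuffle decomposition}
\label{app:shuffle}

Let $y$ be a non-zero circulation with strongly connected support. A \emph{$y$-walk} is the edge sequence of the Markov chain that starts at a fixed vertex of the support and leaves each vertex along an outgoing edge $e$ with probability proportional to $y(e)$. If $y$ is a positive multiple of $x^\pi$, this is a trajectory of $\pi$ started in its recurrent class.

\begin{proposition}
\label{prop:shuffle}
Let $x,x_1,\ldots,x_J$ be non-zero circulations with strongly connected supports $G,G_1,\ldots,G_J$. Suppose that $x=\sum_jx_j$ and that every simple cycle of $G$ is contained in some $G_j$. Then there are, on a common probability space, an $x$-walk $z$ and finitely many sequences $z^1,\ldots,z^r$, each an $x_j$-walk for some fixed $j$, such that almost surely a tail of $z$ is a shuffle of $z^1,\ldots,z^r$.
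\end{proposition}

The walks $z^1,\ldots,z^r$ may depend on each other. What matters is that there are finitely many of them and that each has exactly the prescribed law. We will cut $z$ into blocks of bounded length and hand out the steps of each block to a population of walkers, at most one step per walker. Two classical tools enter the construction. One is the decomposition of a trajectory into cycles by loop erasure \citep[see][]{Kalpazidou}. The other is the existence of bounded stopping rules with a prescribed positive target law \citep[see][]{LW}, for which we include the short argument.

\begin{proof}[Proof of Proposition~\ref{prop:shuffle}]
Scale all circulations by a common factor so that $\sum_ex(e)=1$. Then $x$ is the stationary edge distribution of the $x$-walk. Let $G$ have $n$ vertices, and let $z=e_0e_1\cdots$ be an $x$-walk from a vertex $o$. For each simple cycle $c$ of $G$ fix an index $j(c)$ with $c\subseteq G_{j(c)}$.

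\medskip\noindent\emph{Step 1: Preliminary labels.}
Let $\Gamma_0$ be the empty path. To obtain $\Gamma_{t+1}$, append $e_t$ to $\Gamma_t$ and, if this closes a cycle, erase that cycle. Thus $\Gamma_t$ is a simple path from $o$ to $e_t^-$, and it is empty at each visit to $o$. Almost surely, every step $t$ is eventually erased as part of a simple cycle $c$. We give it the label $j(c)$. A step with label $j$ uses an edge of $G_j$.

For a time interval $I$, let $Z_j^0(I)\in\NN^G$ count the edges used by the steps in $I$ with label $j$. The vector $Z_j^0([0,t))$ is a sum of cycles and of some edges of the simple path $\Gamma_t$. So all entries of $\partial Z_j^0([0,t))$ lie in $\{-1,0,1\}$, and
\begin{equation}
\|\partial Z_j^0(I)\|_\infty\leq2\quad\text{for every interval }I.
\label{eq:defect}
\end{equation}

The labels depend on the future, but they can be built into a finite Markov chain. Let $\xi_t$ be the path $\Gamma_te_t$ together with the labels of its steps. The labels of steps erased earlier are determined by $e_0,\ldots,e_t$. Hence $(\xi_0,\ldots,\xi_t)$ carries the same information as $(e_0,\ldots,e_t,\xi_t)$. Both $\xi_t$ and $\xi_{t+1}$ are fixed functions of the unlabeled path $\Gamma_te_t$ and the future $e_{t+1}e_{t+2}\cdots$. Given $e_0,\ldots,e_t$, this future is an $x$-walk from $e_t^+$. It follows that the law of $\xi_{t+1}$ given $\xi_0,\ldots,\xi_t$ is a fixed function of $\xi_t$. Thus $(\xi_t)$ is a homogeneous Markov chain on the finite set $\Xi$ of its possible values. The visits to $o$ cut it into independent and identically distributed pieces. So every element of $\Xi$ occurs infinitely often almost surely, and the chain is irreducible.

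\medskip\noindent\emph{Step 2: Blocks.}
Fix a start state in $\Xi$. The laws of $\xi_\tau$, for randomized stopping times $\tau\leq m$, form a convex subset of $\Delta_\Xi$. Stopping on hitting a given state, or at time $m$ at the latest, gives a law that tends to the corresponding vertex of $\Delta_\Xi$ as $m\to\infty$. By Lemma~\ref{lem:convex}, we can fix an $m$ and, for each start state, a stopping rule $\tau\leq m$ such that $\xi_\tau$ is uniform on $\Xi$.

Let $L$ be a positive integer, to be chosen in Step~3. Let $t_0$ be the result of applying the stopping rule at time $0$. Let $t_{i+1}$ be the result of applying it, with fresh randomness, from time $t_i+L$ on. \emph{Block $i$} is the sequence $(\xi_t)_{t_i\leq t<t_{i+1}}$. Its length lies between $L$ and $K=L+m$. Given the past of the chain up to time $t_i$, the law of block $i$ depends only on $\xi_{t_i}$, and $\xi_{t_{i+1}}$ is uniform. Therefore all blocks have the same law, and
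\begin{equation}
\text{block $i+1$ is independent of the past of the chain $(\xi_t)$ up to time $t_i$.}
\label{eq:indep}
\end{equation}

Write $\bar L$ for the mean length of a block and $Z_j^0$ for its edge counts with label $j$. Since $\xi_{t_i}$ and $\xi_{t_{i+1}}$ have the same law, the expected occupation measure of a block is invariant for $(\xi_t)$. It is thus $\bar L$ times the stationary distribution, under which the current edge has law $x$. Furthermore, by~\eqref{eq:defect}, the sum of $\partial Z_j^0$ over any number of consecutive blocks is bounded, and the blocks are identically distributed. Hence
\begin{equation}
\sum_j\EE Z_j^0=\bar Lx,\qquad\partial\,\EE Z_j^0=0.
\label{eq:mean}
\end{equation}

\medskip\noindent\emph{Step 3: Final labels.}
Call a step of a block \emph{inner} if the whole cycle with which it is erased is traversed within the block. This can be read off from the block. Any other step of block $i$ belongs to $\Gamma_{t_{i+1}}$ or is erased together with a step of $\Gamma_{t_i}$, so there are at most $n^2$ of them. The edge counts of the inner steps form an integer circulation $Z^{\mathrm{in}}$.

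A \emph{relabeling rule} assigns new labels to the inner steps, as a randomized function of the block, such that for each $j$ the inner steps with label $j$ form a circulation supported in $G_j$. The other steps keep their labels. Keeping all labels is one such rule. Let $Z_j$ count the edges of all steps of the block with final label $j$. Then
\begin{equation}
\supp Z_j\subseteq G_j,\qquad\partial Z_j=\partial Z_j^0.
\label{eq:samedefect}
\end{equation}
By~\eqref{eq:mean}, the vector $(\EE Z_j/\bar L)_j$ belongs to the polytope
\[
P=\Big\{(y_1,\ldots,y_J)\colon y_j\in\RR_{\geq0}^{G_j},\ \partial y_j=0,\ \sum_jy_j=x\Big\}.
\]
Rules can be mixed, so the vectors obtained in this way form a convex set $P_L\subseteq P$.

We claim that the distance from any $y\in P$ to $P_L$ tends to zero as $L\to\infty$. Write $y_j=\sum_c\omega_{j,c}\one_c$ with simple cycles $c\subseteq G_j$ and $\omega_{j,c}\geq0$. Fix $\delta\in(0,1)$ and put
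\[
\zeta_j=\sum_c\lfloor(1-\delta)L\omega_{j,c}\rfloor\one_c,\qquad\text{so that}\qquad\sum_j\zeta_j\leq(1-\delta)Lx.
\]
By the ergodic theorem, $Z^{\mathrm{in}}/L\to x$ in probability. As $x>0$ on $G$, the event $Z^{\mathrm{in}}\geq\sum_j\zeta_j$ has probability tending to one. On this event, give label $j$ to $\zeta_j(e)$ of the inner steps along $e$, for all $j$ and $e$. The remaining inner steps form an integer circulation. Split it into simple cycles $c$ and label each with $j(c)$. Outside of the event, keep all labels. This is a relabeling rule. Since $\bar L/L\to1$, its vector $y'\in P_L$ satisfies $y_j'\geq(1-\delta)y_j-o(1)$. Both $y$ and $y'$ have total mass one, so $\|y'-y\|_1\leq2\delta+o(1)$. This proves the claim.

The point $(x_1,\ldots,x_J)$ satisfies all the inequalities defining $P$ strictly, so it lies in the relative interior. By Lemma~\ref{lem:convex}, it belongs to $P_L$ for large $L$. We fix such an $L$ and a rule with
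\begin{equation}
\EE Z_j=\bar Lx_j\quad\text{for all }j,
\label{eq:exact}
\end{equation}
and apply this rule to every block with fresh randomness.

\medskip\noindent\emph{Step 4: Walkers.}
For every $j$ and every vertex $v$ of $G_j$, place $2K+2$ walkers of type $j$ at $v$. For each block and each such pair $(j,v)$ we appoint a \emph{crew} of $K$ walkers of type $j$ standing at $v$. The block has at most $K$ steps that leave $v$ and have final label $j$. We assign them to members of this crew by a uniformly random injection. A walker that is assigned a step moves along its edge, and all other walkers stay where they are.

The crews for block $0$ are fixed in advance. The crews for block $i+1$ are appointed at time $t_i$, before block $i$ is carried out, from among the walkers that do not serve in block $i$. These walkers do not move during block $i$. We prefer those whose last service lies furthest back, with those that have never served first, and break ties by a fixed order. By \eqref{eq:defect} and~\eqref{eq:samedefect}, the number of walkers of type $j$ at $v$ at time $t_i$ is
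\[
2K+2+\partial Z_j^0([t_0,t_i))(v)\geq2K.
\]
Exactly $K$ of them serve in block $i$, so the appointment is always possible. Every walker serves infinitely often, since while it waits each other walker can be preferred to it at most once.

It remains to find the law of the path of a single walker, say of type $j$. Let $\Fcal_i$ be generated by the times $t_0,\ldots,t_i$, the chain $(\xi_t)_{t\leq t_i}$, and the final labels and assignments of the blocks before block $i$. Let $\Fcal_{-1}$ be trivial. By~\eqref{eq:indep}, block $i$ with its final labels is independent of $\Fcal_{i-1}$. Consider the event that the walker's $h$th service takes place in block $i$ and that its earlier services had prescribed outcomes, leaving it at $v$. This event belongs to $\Fcal_{i-1}$. Indeed, the crews up to block $i$ are known at time $t_{i-1}$, and the earlier services took place in blocks up to $i-2$. Conditionally on this event, by~\eqref{eq:exact}, the walker moves along an edge $e$ out of $v$ with probability
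\[
\frac{\EE Z_j(e)}{K}=\frac{\bar L}{K}\,x_j(e),
\]
and otherwise it stays at $v$. These probabilities do not depend on $i$ or $h$, and they depend on the earlier outcomes only through $v$. Their sum over $e$ is positive. Omitting the services without a move, we see that the walker performs an infinite $x_j$-walk.

Every step $t\geq t_0$ is assigned to exactly one walker. Each walker receives at most one step per block, and so it takes its steps in the order in which they occur in $z$. Thus $e_{t_0}e_{t_0+1}\cdots$ is a shuffle of the paths of the walkers.
\end{proof}

\section{Examples attaining the bounds}
\label{app:examples}

Let $\beta$ be deterministic, so that the sets $W_s$ partition $W$. Write $n=|W|$ and $W_s=\{w_{s,1},\ldots,w_{s,k_s}\}$. For each $s$ and $a$ we will choose a vector $v_{s,a}\in[-1,1]^W$ that is supported in $W_s$ and whose entries sum to zero. For $w\in W_s$ put
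\[
\alpha(w'|w,a)=\frac1n+\frac{v_{s,a}(w')}{2n}>0,\qquad R(w,s,a,w')=-v_{s,a}(w),
\]
and let $R=0$ on all other edges. Given a policy $\pi$, let $\bar v_s=\sum_a\pi(a|s)v_{s,a}$. The stationary distribution satisfies $p^\pi(w)=\frac1n+\frac1{2n}p^\pi(W_s)\bar v_s(w)$ for $w\in W_s$. Summing over $W_s$ gives $p^\pi(W_s)=k_s/n$. Hence the average of $R$ is
\begin{equation}
g(\pi)=-\sum_s\sum_{w\in W_s}p^\pi(w)\bar v_s(w)=-\frac1{2n^2}\sum_sk_s\|\bar v_s\|_2^2.
\label{eq:gain}
\end{equation}

\begin{example}
\label{ex:k}
Let $A=\{1,\ldots,|A|\}$ with $|A|\geq\max_sk_s$, and put $v_{s,a}=\delta_{w_{s,\min\{a,k_s\}}}-\frac1{k_s}\one_{W_s}$. By~\eqref{eq:gain}, a policy maximizes the average reward if and only if, on each $s$, the index $\min\{a,k_s\}$ is uniformly distributed on $\{1,\ldots,k_s\}$. This requires at least $k_s$ actions. The chain examples of \citet{MGA} exhibit the same phenomenon.
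\end{example}

\begin{example}
\label{ex:2k}
Let $k=\max_sk_s$, and let $A$ contain distinct actions $a_1,\ldots,a_k,b_1,\ldots,b_{k-1}$. Put
\[
v_{s,a_i}=-v_{s,b_i}=\delta_{w_{s,i}}-\delta_{w_{s,k_s}}\quad\text{for }i<k_s,
\]
and $v_{s,a}=0$ for all other actions. By~\eqref{eq:gain} we have $g\leq0$, and
\begin{equation}
g(\pi)=0\quad\Longleftrightarrow\quad\pi(a_i|s)=\pi(b_i|s)\ \text{ for all $s$ and $i<k_s$.}
\label{eq:balance}
\end{equation}
Fix a simple cycle $c$ through all $n$ world states that leaves each $w_{s,i}$ with sensor state $s$ and action $a_i$. Let $\psi(e)=1$ for $e\in c$ and $\psi(e)=-n$ otherwise. For a finite word $u$ over $E$, write $R(u)$ and $\psi(u)$ for the sums over its letters. For an integer $K\geq1$ put
\[
N_K(u)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(\psi(u_I)-K\big),
\]
where $\mathcal I$ ranges over the families of disjoint intervals of positions, including the empty family. Then $0\leq N_K(u)\leq|u|$. Let $\Lcal$ be the set of $z\in E^\NN$ such that
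\begin{equation}
\limsup_{t\to\infty}\frac{N_K(z_{<t})+K\,R(z_{<t})}{t}\leq0\quad\text{for some integer }K\geq1,
\label{eq:losing}
\end{equation}
where $z_{<t}$ is the prefix of length $t$. We define $f=0$ on $\Lcal$ and $f=1$ elsewhere. Informally, the agent has to produce arbitrarily long runs around $c$ without losing any average reward.
\end{example}

\begin{proposition}
\label{prop:sharp}
The payoff of Example~\ref{ex:2k} is shift-invariant and submixing. It satisfies $\Rcal(\pi)=1$ if $g(\pi)=0$ and $c\subseteq G^\pi$, and $\Rcal(\pi)=0$ otherwise. In particular, the uniform policy has payoff $1$, and every policy with non-zero payoff uses at least $2k_s-1$ actions on every $s$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The set $\Lcal$ is Borel. Prepending a letter changes $N_K$ by at most one and $R$ by a bounded amount, so $f$ is shift-invariant.

Let $z$ be a shuffle of $y,y'\in\Lcal$, which satisfy~\eqref{eq:losing} with constants $K$ and $K'$. The prefix $z_{<t}$ is an interleaving of a prefix $u$ of $y$ and a prefix $u'$ of $y'$, whose lengths are at most $t$ and tend to infinity. Disjoint intervals of $z_{<t}$ split into disjoint intervals of $u$ and disjoint intervals of $u'$. Empty intervals contribute negatively and can be dropped. Hence $N_{K+K'}(z_{<t})\leq N_K(u)+N_{K'}(u')$, and
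\begin{align*}
N_{K+K'}(z_{<t})+(K+K')R(z_{<t})
\leq{}&\big[N_K(u)+KR(u)\big]+K'R(u)\\
&+\big[N_{K'}(u')+K'R(u')\big]+KR(u').
\end{align*}
The two brackets are at most $o(t)$ by~\eqref{eq:losing}. Since $N_K,N_{K'}\geq0$, so are $R(u)$ and $R(u')$. Thus $z\in\Lcal$, and $f$ is submixing.

Now let $z$ be a trajectory of $\pi$, so that $R(z_{<t})/t\to g(\pi)$ almost surely. We distinguish three cases.
\begin{itemize}
\item If $g(\pi)<0$, then \eqref{eq:losing} holds for any $K\geq1/|g(\pi)|$.
\item Let $g(\pi)=0$ and $c\not\subseteq G^\pi$. Every simple cycle of $G^\pi$ has at most $n$ edges, one of which is not in $c$, so its $\psi$-sum is negative. Every finite walk splits into a simple path and simple cycles, and hence has $\psi$-sum less than $n$. Thus $N_n(z_{<t})=0$, and \eqref{eq:losing} holds with $K=n$.
\item Let $g(\pi)=0$ and $c\subseteq G^\pi$. For each $K$, the word that runs $K+1$ times around $c$ occurs with positive frequency, by the ergodic theorem. So $z_{<t}$ contains linearly many disjoint copies of it, and each contributes $n(K+1)-K\geq1$ to $N_K$. Almost surely, \eqref{eq:losing} fails for all $K$.
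\end{itemize}
This proves the formula for $\Rcal$. Finally, $c\subseteq G^\pi$ means that $\pi(a_i|s)>0$ for all $s$ and $i\leq k_s$. Together with~\eqref{eq:balance}, this forces $\pi(b_i|s)>0$ for all $i<k_s$, which makes $2k_s-1$ actions on $s$.
\end{proof}

\end{document}
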